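\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\e{\mathrm{e}}
\def\st{\leq_{\mathrm{st}}}

\title{Dominating length of Pitman partition by its $\alpha$-diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks[3]

\begin{abstract}\noindent
Let $K_n$ be the length of a Pitman partition of $n$ with parameters $\alpha\in(0,1)$ and $\theta>-\alpha$, and let $S$ be the limit of $K_n/n^\alpha$.
For $\theta>0$, each moment of $K_n/n^\alpha$ is known to lie below that of $S$ when $n$ is large.
This paper asks whether the distributions themselves are ordered.
For $d\geq0$, we prove that $K_n$ is stochastically smaller than $\lceil n^\alpha S+d\rceil$ for all large $n$ if and only if $\theta+2\alpha d\geq\theta^*(\alpha)$, where $\theta^*(\alpha)=\alpha\sup_{x>0}xg_\alpha'(x)/g_\alpha(x)$ and $g_\alpha$ is the Mittag-Leffler density.
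This critical value vanishes exactly when $\alpha\leq1/2$, and in that case the same condition gives the order for every $n$.
For all $\alpha$ and $\theta$, we also find an explicit shift $d$ that works for every $n$, and a version conditional on an initial sample.
\end{abstract}

\vspace{5truemm}
\par
\textbf{MSC2010 subject classifications}: 60C05, 60E15, 62E17.

\section{Introduction}

Let $n$ be a positive integer, $\alpha\in(0,1)$ and $\theta\in(-\alpha,\infty)$.
Throughout, we write
\[ \beta=\frac{\theta}{\alpha},\qquad C_\theta=\frac{\Gamma(\theta+1)}{\Gamma(\beta+1)},\qquad (x)_n=x(x+1)\cdots(x+n-1). \]
The \textit{length} $K_n(=K_{n,\theta,\alpha})$ of a Pitman partition is the number of parts of a random partition of $n$ drawn from the Pitman sampling formula~\cite{P95,P06}.
Its distribution is
\begin{equation}\label{PL}
\P(K_n=k)=\frac{C_\theta}{\alpha}\,\frac{\Gamma(k+\beta)}{\Gamma(n+\theta)}\,c(n,k,\alpha),\qquad
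c(n,k,\alpha)=\frac{1}{k!}\sum_{i=1}^k(-1)^i\binom{k}{i}(-i\alpha)_n
\end{equation}
for $k=1,\ldots,n$.
As $n\to\infty$, $K_n/n^\alpha$ converges to the \textit{Pitman $\alpha$-diversity} $S(=S_{\alpha,\theta})$, which has the density $C_\theta x^\beta g_\alpha(x)$ on $(0,\infty)$; see Pitman~\cite{P06} and Yamato and Sibuya~\cite{YS}.
Here
\begin{equation}\label{ML}
g_\alpha(x)=\sum_{i=1}^\infty a_ix^{i-1},\qquad a_i=\frac{(-1)^{i+1}}{\pi\alpha\, i!}\Gamma(i\alpha+1)\sin(\pi i\alpha),
\end{equation}
is the Mittag-Leffler density.
It is an entire function, it is positive on $[0,\infty)$, and $\int_0^\infty x^pg_\alpha(x)dx=\Gamma(p+1)/\Gamma(p\alpha+1)$ for $\mathrm{Re}\,p>-1$.

The size of the error in approximating $K_n$ by $n^\alpha S$ has been studied from several directions.
Dolera and Favaro~\cite{DF} proved a Berry--Esseen bound of order $n^{-\alpha}$, Bercu and Favaro~\cite{BF24} and Wang~\cite{W} obtained Gaussian fluctuations, and Peng and Zhou~\cite{PZ} derived precise large and moderate deviations.
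Tsukuda~\cite{T} noticed that the error also has a sign.
From a second-order expansion of $\E[K_n^r]$, he deduced in Remark~4 of \cite{T} that, if $\theta>0$, then for each $r=1,2,\ldots$
\begin{equation}\label{mom}
\E\left[\left(\frac{K_n}{n^\alpha}\right)^r\right]<\E[S^r]\quad\text{for all large }n.
\end{equation}

This paper asks whether \eqref{mom} reflects an ordering of the distributions: after rounding, is $n^\alpha S$ stochastically larger than $K_n$?
If so, every upper tail probability and every quantile computed from the $\alpha$-diversity is an upper bound for the exact one, with no error term.
The answer is governed by
\begin{equation}\label{crit}
\theta^*(\alpha)=\alpha\beta^*,\qquad \beta^*=\sup_{x>0}h(x),\qquad h(x)=\frac{xg_\alpha'(x)}{g_\alpha(x)}.
\end{equation}
There are two main results.
The first (Theorem~\ref{thmA}) is an explicit comparison that holds for every $n$, $\alpha$ and $\theta$, also conditionally on an initial sample.
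The second (Theorem~\ref{thmB}) states that, for $d\geq0$, the variable $\lceil n^\alpha S+d\rceil$ dominates $K_n$ for all large $n$ if and only if
\[ \theta+2\alpha d\geq\theta^*(\alpha). \]
When $\alpha\leq1/2$, we have $\theta^*(\alpha)=0$, and ``all large $n$'' can be replaced by ``every $n$''.
When $\alpha>1/2$, we have $\theta^*(\alpha)>0$, so that for $0<\theta<\theta^*(\alpha)$ the inequalities \eqref{mom} hold although $\lceil n^\alpha S\rceil$ eventually fails to dominate $K_n$.
The length of this interval is of exact order $1/(1-\alpha)$ as $\alpha\to1$.

\begin{remark}
Apart from \eqref{mom}, the closest earlier comparisons known to us are the following.
\begin{itemize}
\item The sequence $(K_n+\beta)\Gamma(n+\theta)/\Gamma(n+\theta+\alpha)$ is a martingale closed by $S$; see \cite{BF24}.
Its terms are therefore smaller than $S$ in the convex order.
That order does not compare tail probabilities.
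\item Non-asymptotic tail bounds are given by Oliveira, Pereira and Ribeiro~\cite{OPR} and by Bercu and Favaro~\cite{BF25}.
The bound of \cite{BF25} attains the large deviation rate on the scale $n$, which we do not attempt.
On the scale $n^\alpha$ of $K_n$ itself, it grows like $n^{\theta/\alpha-\theta}$ when $\theta>0$, whereas the bounds proved here converge to the exact limiting probability.
\end{itemize}
\end{remark}

\section{Stochastic order}

We realize $K_1,K_2,\ldots$ through the Chinese restaurant process.
They then form a Markov chain with $K_1=1$ and
\begin{equation}\label{MC}
\P(K_{n+1}=k+1\mid K_n=k)=1-\P(K_{n+1}=k\mid K_n=k)=q_n(k),\qquad q_n(k)=\frac{\alpha(k+\beta)}{n+\theta}.
\end{equation}
We use two facts from Theorem~3.8 of \cite{P06} and its proof: $K_n/n^\alpha\to S$ almost surely, and, for fixed $\alpha$, the law $\P_\theta$ of the whole chain satisfies
\begin{equation}\label{RN}
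\frac{d\P_\theta}{d\P_0}=C_\theta S^\beta.
\end{equation}

Write $X\st Y$ if $\P(X>x)\leq\P(Y>x)$ for all $x$.
The relation to be studied is
\begin{equation}\label{D}
K_n\st\lceil n^\alpha S+d\rceil,
\end{equation}
which means that $\P(K_n\leq k)\geq\P(n^\alpha S\leq k-d)$ for every integer $k$.
Since $K_n\geq1$ while $S$ takes arbitrarily small values, \eqref{D} is false for $d<0$, and the rounding cannot be omitted for $d=0$.
We therefore take $d\geq0$.
Only the integers $k$ with $d<k<n$ then need to be checked.

\begin{remark}
Relation \eqref{D} is a one-sided quantile inequality between a lattice distribution and its limit, in the spirit of Tusn\'ady's lemma for the binomial distribution; see Carter and Pollard~\cite{CP}.
\end{remark}

\begin{remark}
The condition $\theta\geq\theta^*(\alpha)$ says that $x^{-\beta}g_\alpha(x)$ is nonincreasing.
The sign of the exponent is opposite to that in the density of $S$.
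It is known that $g_\alpha$ itself is nonincreasing exactly when $\alpha\leq1/2$; see Mainardi, Mura and Pagnini~\cite{MMP}.
We recover this below.
A different transition at $\alpha=1/2$, in the curvature of the large deviation rate function, is described in \cite{PZ}.
\end{remark}

\section{Results}

\subsection{Comparison for every $n$}

For real $j\geq1$ and integers $n>\alpha j$ and $k\geq0$, define
\[ \Phi_j(n,k)=\frac{\Gamma(k+1+\beta)}{\Gamma(k+1-j)}\,\frac{\Gamma(n-\alpha j)}{\Gamma(n+\theta)}, \]
where $1/\Gamma$ is regarded as an entire function.
This is a discrete counterpart of $(k/n^\alpha)^{\beta+j}$.
For integers $1\leq\ell\leq m$, put
\[ j(m,\ell)=\ell+\max_{i=0,1,\ldots}\left\{i\left(\ell+1-\frac{m}{\alpha}\right)-\frac{i(i-1)(1-\alpha)}{2\alpha}\right\}. \]
Note that $j(m,\ell)=\ell$ whenever $m\geq\alpha(\ell+1)$.
The choice $m=\ell=1$ in the next theorem gives the unconditional distributions, and
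\begin{equation}\label{da}
d_\alpha:=j(1,1)-1=\max_{i=0,1,\ldots}\left\{i-\frac{i(i+1)(1-\alpha)}{2\alpha}\right\}\leq\frac{\alpha}{2(1-\alpha)},\qquad d_\alpha=0\ \text{ if }\alpha\leq\frac12.
\end{equation}

\begin{theorem}\label{thmA}
Let $1\leq\ell\leq m\leq n$ and $j=j(m,\ell)$.
For every integer $k$ with $j-1<k<n$,
\begin{equation}\label{main}
\P(K_n\leq k\mid K_m=\ell)\geq\P\left(S^{\beta+j}\leq\Phi_j(n,k)\mid K_m=\ell\right).
\end{equation}
In particular, conditionally on $K_m=\ell$, relation \eqref{D} holds with $d=\max\{j-1,(j-1-\beta)/2\}$.
\end{theorem}

The proof needs some notation and a lemma.
Fix $m$ and $\ell$.
For $N\geq m$, put
\[ p_N(k)=\P(K_N=k\mid K_m=\ell),\qquad F_N(k)=\P(K_N\leq k\mid K_m=\ell),\qquad T_N=\ell+N-m. \]
Then $T_N\leq N$, and $p_N(k)>0$ exactly when $\ell\leq k\leq T_N$.
For these $k$, define
\begin{equation}\label{J}
J_N(k)=k-(k-1+\beta)\frac{p_N(k-1)}{p_N(k)},
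\end{equation}
so that $J_N(\ell)=\ell$, and $J_N(k)<k$ for $k>\ell$.

\begin{lemma}\label{key}
Let $n\geq m$, and let $j$ be any real number such that $J_N(k)\leq j$ for all $N\geq n$ and $\ell\leq k\leq T_N$.
Then \eqref{main} holds with this $j$ for every integer $k$ with $j-1<k<n$.
\end{lemma}

\begin{proof}
We plot $F_N$ against $\Phi_j(N,\cdot)$ and show that the result is a concave polygon whose corners are cut off at each step of the chain.

Put $s=\beta+j$, $\Phi=\Phi_j$ and $k_1=\lfloor j\rfloor$.
As $j\geq J_n(\ell)=\ell$, we have $s>0$ and $k_1\geq\ell$.
Let $k_0$ be the integer at which \eqref{main} is to be proved, so that $k_0\geq k_1$ and $j<n$.
If $k_0\geq T_n$, the left-hand side equals 1, so we assume $k_0\leq T_n-1$.
For $N\geq n$ and $k\geq k_1$, the definition of $\Phi$ gives
\begin{gather}
\Phi(N,k)-\Phi(N,k-1)=\frac{s}{k+\beta}\Phi(N,k)=s\,\frac{\Gamma(k+\beta)}{\Gamma(k+1-j)}\,\frac{\Gamma(N-\alpha j)}{\Gamma(N+\theta)}>0,\label{F1}\\
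\Phi(N+1,k)=\left(1-\frac{\alpha s}{N+\theta}\right)\Phi(N,k)=(1-q_N(k))\Phi(N,k)+q_N(k)\Phi(N,k-1),\label{F2}\\
\frac{\Phi(N+1,k+1)}{\Phi(N,k)}=\frac{1+s/(k+1-j)}{1+s/(N/\alpha-j)}\geq1\quad\text{if }k+1\leq N.\label{F3}
\end{gather}

Let $f_N$ be the nondecreasing piecewise linear function with vertices
\[ V_N(k)=(\Phi(N,k),F_N(k))\qquad(k_1-1\leq k\leq T_N). \]
By \eqref{J} and \eqref{F1}, for $k_1<k\leq T_N$ the slope of the edge ending at $V_N(k)$, divided by the slope of the preceding edge, is $(k-j)/(k-J_N(k))\leq1$.
Hence $f_N$ is concave.
By \eqref{MC}, $F_{N+1}(k)=(1-q_N(k))F_N(k)+q_N(k)F_N(k-1)$.
Together with \eqref{F2}, this yields
\[ V_{N+1}(k)=(1-q_N(k))V_N(k)+q_N(k)V_N(k-1)\qquad(k_1\leq k\leq T_N), \]
where $0<q_N(k)<1$.
These vertices of $f_{N+1}$ lie on the graph of the concave function $f_N$, and so
\begin{equation}\label{cut}
f_{N+1}\leq f_N\quad\text{on }[\Phi(N+1,k_1),\Phi(N+1,T_{N+1}-1)].
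\end{equation}

Put $y=\Phi(n,k_0)\in[\Phi(n,k_1),\Phi(n,T_n-1)]$.
By \eqref{F2}, $\Phi(N,k_1)$ decreases in $N$, and by \eqref{F3}, $\Phi(N,T_N-1)$ is nondecreasing in $N$.
Thus $y$ belongs to the interval in \eqref{cut} for every $N\geq n$, and
\[ F_n(k_0)=f_n(y)\geq f_N(y)\qquad(N\geq n). \]
Let $0<x<y^{1/s}$.
Since $\Phi(N,\lfloor xN^\alpha\rfloor)\to x^s<y$, we have $f_N(y)\geq F_N(\lfloor xN^\alpha\rfloor)$ for large $N$.
The right-hand side converges to $\P(S\leq x\mid K_m=\ell)$, because $K_N/N^\alpha\to S$ almost surely and $S$ has no atoms.
Letting $x\uparrow y^{1/s}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmA}]
By Lemma~\ref{lemJ}, the number $j=j(m,\ell)$ satisfies the assumption of Lemma~\ref{key}, and \eqref{main} follows.
For $d<k<n$, Lemma~\ref{lemG} shows that the right-hand side of \eqref{main} is at least $\P(n^\alpha S\leq k-d\mid K_m=\ell)$.
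\end{proof}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] Suppose that $\theta\geq0$.
For every $n$, there is a coupling of $K_n$ and $S$ such that
\[ K_n\leq\lceil n^\alpha S+d_\alpha\rceil\ \text{ almost surely},\qquad \E\left[\lceil n^\alpha S+d_\alpha\rceil-K_n\right]\leq\beta+d_\alpha+2. \]
\item[(ii)] Suppose that $2\leq\ell<m\leq n$.
For all $\alpha\in(0,1)$ and $\theta>-\alpha$, conditionally on $K_m=\ell$, we have $K_n-K_m\st n^\alpha S$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{thmA} with $m=\ell=1$ and take the quantile coupling.
By \eqref{MC}, $\E[K_n]+\beta=\E[S]\Gamma(n+\theta+\alpha)/\Gamma(n+\theta)$.
Since $n^\alpha\leq\Gamma(n+1+\theta+\alpha)/\Gamma(n+1+\theta)$, it follows that $n^\alpha\E[S]\leq\E[K_{n+1}]+\beta\leq\E[K_n]+1+\beta$.
For (ii), Theorem~\ref{thmA} applies with $j=\ell$ and $d=\ell-1$.
\end{proof}

\begin{remark}
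The bound in (i) does not depend on $n$, whereas $K_n-n^\alpha S$ fluctuates on the scale $n^{\alpha/2}$ in the Chinese restaurant process~\cite{BF24}.
In (ii), $K_n-K_m$ is the number of new species in an additional sample, and the conditional law of $S$ is that of the posterior $\alpha$-diversity of Favaro, Lijoi, Mena and Pr\"unster~\cite{FLMP}.
The usual mean-centered credible intervals built from this law can be shorter than the exact ones; see Contardi, Dolera and Favaro~\cite{CDF}.
By (ii), its quantiles multiplied by $n^\alpha$ are upper credible bounds that are valid for every $n$.
They are asymptotically exact as $n\to\infty$ with $m$ and $\ell$ fixed.
\end{remark}

\subsection{The critical value}

We now determine exactly which parameters and shifts give \eqref{D} for large $n$.

\begin{theorem}\label{thmB}
Let $\alpha\in(0,1)$, $\theta>-\alpha$ and $d\geq0$.
\begin{enumerate}
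\item[(i)] The critical value \eqref{crit} is zero for $\alpha\leq1/2$ and positive for $\alpha>1/2$, and
\[ \frac{\alpha}{4(1-\alpha)}-\alpha\leq\theta^*(\alpha)\leq\frac{\alpha^2}{2(1-\alpha)}. \]
\item[(ii)] If $\theta+2\alpha d<\theta^*(\alpha)$, then \eqref{D} fails for all sufficiently large $n$.
\item[(iii)] If $\theta+2\alpha d\geq\theta^*(\alpha)$, then there is $n_0$ such that \eqref{D} holds for all $n\geq n_0$.
The same $n_0$ works for all larger values of $\theta$ and $d$.
When $\alpha\leq1/2$, one can take $n_0=1$.
\end{enumerate}
\end{theorem}

The uniformity in $\theta$ comes from the following lemma.

\begin{lemma}\label{mono}
Fix $\alpha$, $n$ and $d$.
If \eqref{D} holds for some $\theta$, then it holds for every $\theta'>\theta$.
\end{lemma}

\begin{proof}
Let $k>d$, $x=(k-d)/n^\alpha$ and $\Delta=1_{\{K_n\leq k\}}-1_{\{S\leq x\}}$.
By \eqref{RN}, the inequality required at $k$ is $\E_0[S^\beta\Delta]\geq0$.
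We have $\Delta\leq0$ on $\{S\leq x\}$ and $\Delta\geq0$ on $\{S>x\}$.
Hence $S^{\beta'}\Delta\geq x^{\beta'-\beta}S^\beta\Delta$ for $\beta'>\beta$, and it remains to take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmB}]
We take $m=\ell=1$ and write
\begin{equation}\label{G}
G(x)=\P(S\leq x)=C_\theta x^{\beta+1}u(x),\qquad u(x)=\sum_{i=1}^\infty\frac{a_i}{\beta+i}x^{i-1}.
\end{equation}
The function $u$ is entire and positive on $[0,\infty)$.
We use the Stirling formula in the form
\begin{equation}\label{stir}
\log\frac{\Gamma(z+a)}{\Gamma(z+b)}=(a-b)\left(\log z+\frac{a+b-1}{2z}\right)+O\left(\frac1{z^2}\right)\qquad(z\to\infty),
\end{equation}
which is uniform for bounded $a$ and $b$.

(i) Since $h(0)=0$, we have $\beta^*\geq0$.
Lemma~\ref{lemJ} and \eqref{EJ} in Lemma~\ref{lemE} give $\beta^*\leq d_\alpha$.
By \eqref{da}, this proves the upper bound, and also $\beta^*=0$ for $\alpha\leq1/2$.
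For $\alpha>1/2$, we have $g_\alpha'(0)=a_2>0$, and so $\beta^*>0$.

For the lower bound, note that $x^{-\beta^*}g_\alpha(x)$ is nonincreasing, so $S_{\alpha,0}^{1+\beta^*}$ has a nonincreasing density.
By Khintchine's theorem, it is distributed as the product of a uniform variable $U$ on $(0,1)$ and an independent positive variable.
Hence, for $t>0$,
\[ \left(1+\frac{t^2}{(1+\beta^*)^2}\right)^{-1}=\left|\E\left[U^{\mathrm{i}t/(1+\beta^*)}\right]\right|^2\geq\left|\E\left[S_{\alpha,0}^{\mathrm{i}t}\right]\right|^2=\frac{\sinh(\pi\alpha t)}{\alpha\sinh(\pi t)}\geq\e^{-\pi(1-\alpha)t}, \]
where the last step holds because $(1-\e^{-y})/y$ is decreasing.
The choice $\pi(1-\alpha)t=3/2$ gives
\[ 1+\beta^*\geq\frac{3}{2\pi(\e^{3/2}-1)^{1/2}(1-\alpha)}>\frac{1}{4(1-\alpha)}. \]

(ii) Choose $x_0>0$ with $h(x_0)>\beta+2d$, and put $k=\lfloor x_0n^\alpha\rfloor$ and $x=k/n^\alpha$.
By \eqref{stir},
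\[ \Phi_1(n,k)=x^{\beta+1}\left\{1+\frac{\beta(\beta+1)}{2xn^\alpha}+o(n^{-\alpha})\right\}. \]
The identity $\beta(\beta+1)-i(i-1)=(\beta+i)(\beta+1-i)$ shows that
\[ \beta(\beta+1)u(x)-x(xu(x))''=\sum_{i=1}^\infty(\beta+1-i)a_ix^{i-1}=(\beta-h(x))g_\alpha(x). \]
Substituting these into \eqref{EF} of Lemma~\ref{lemE}, and using $G'(x)=C_\theta x^\beta g_\alpha(x)$, we obtain
\[ n^\alpha\left\{F_n(k)-G\left(\frac{k-d}{n^\alpha}\right)\right\}\to\frac{C_\theta x_0^\beta g_\alpha(x_0)}{2}\,(\beta+2d-h(x_0))<0. \]

(iii) The statement on larger $\theta$ is Lemma~\ref{mono}, and that on larger $d$ is obvious.
If $\alpha\leq1/2$, the assumption reads $d\geq\max\{0,-\beta/2\}$, and Theorem~\ref{thmA} with $j=1$ gives \eqref{D} for every $n$.

Let $\alpha>1/2$.
If $\theta\geq\theta^*(\alpha)$, replace $(\theta,d)$ by $(\theta^*(\alpha),0)$; otherwise, decrease $d$ to $(\beta^*-\beta)/2$.
We may thus assume that
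\[ \beta+2d=\beta^*>0. \]
Fix $\gamma\in(1/2,\alpha)$.
We treat two ranges of $k$ separately.

\textit{The range $n^\gamma\leq k<n$.}
Since $g_\alpha$ is positive and integrable, there is $M>0$ with $h(M)<0$.
For large $N$, \eqref{EJ} gives $J_N(\lfloor MN^\alpha\rfloor)<1=J_N(1)$.
By the unimodality in Lemma~\ref{lemJ}, $J_N$ is then less than 1 at all arguments beyond $\lfloor MN^\alpha\rfloor$.
Applying \eqref{EJ} to the remaining arguments, we find a constant $H>0$ such that $\max J_N\leq1+\beta^*+HN^{-\alpha}$ for all large $N$.
Hence, for large $n$, Lemma~\ref{key} applies with $j=1+\beta^*+Hn^{-\alpha}$, and yields
\[ F_n(k)\geq G\left(\Phi_j(n,k)^{1/(\beta+j)}\right)\qquad(n^\gamma\leq k<n). \]
By \eqref{stir}, uniformly in this range,
\begin{align*}
\frac{\log\Phi_j(n,k)}{\beta+j}-\log\frac{k-d}{n^\alpha}
&=\frac{\beta+2d+1-j}{2k}+\frac{\alpha\{1+\alpha(j-\beta)\}}{2n}+O\left(\frac1{k^2}\right)\\
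&\geq\frac{\alpha}{2n}-\frac{H}{2n^{\alpha+\gamma}}-O\left(\frac1{n^{2\gamma}}\right).
\end{align*}
As $\alpha+\gamma>2\gamma>1$, this is positive for large $n$.
Therefore $F_n(k)\geq G((k-d)/n^\alpha)$.

\textit{The range $d<k<n^\gamma$.}
Put $t_k=\{\Gamma(k+1+\beta)/\Gamma(k)\}^{1/(\beta+1)}$.
If $\beta>0$, then $t_k>k$ by the strict convexity of $\log\Gamma$.
If $\beta\leq0$, then $t_k\geq k+\beta/2>k-d$ by \eqref{ker} below.
Moreover, $t_k-(k-d)\to\beta^*/2>0$ by \eqref{stir}.
Hence $\eta=\inf_{k\geq1}\{t_k-(k-d)\}$ is positive.
Now $\Phi_1(n,k)=(t_k/n^\alpha)^{\beta+1}(1+O(1/n))$, with an error that does not depend on $k$.
From \eqref{G} and \eqref{EF}, uniformly in the present range,
\[ \frac{F_n(k)}{G((k-d)/n^\alpha)}=\left(\frac{t_k}{k-d}\right)^{\beta+1}\left(1+O\left(\frac1{n^\alpha}\right)\right)\geq\left(1+\frac{\eta}{n^\gamma}\right)^{\beta+1}\left(1-O\left(\frac1{n^\alpha}\right)\right). \]
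This exceeds 1 for large $n$, because $\gamma<\alpha$.
\end{proof}

\begin{remark}
By (iii), there is $n_0(\alpha)$ such that $K_n\st\lceil n^\alpha S\rceil$ whenever $n\geq n_0(\alpha)$ and $\theta\geq\theta^*(\alpha)$.
For fixed $\alpha$, the domination thus holds eventually in every regime in which both $n$ and $\theta$ tend to infinity, including the regime $\theta/n\to0$ of \cite{T}.
\end{remark}

\section{Technical lemmas}

This section supplies the three lemmas used above.
The first concerns the quantities \eqref{J}.

\begin{lemma}\label{lemJ}
For every $N\geq m$, the sequence $J_N(\ell),\ldots,J_N(T_N)$ is bounded above by $j(m,\ell)$.
It is also unimodal, that is, nondecreasing up to some index and nonincreasing from that index on.
\end{lemma}

\begin{proof}
For $\ell\leq k\leq T_N$, \eqref{MC} and \eqref{J} give
\begin{equation}\label{rec}
(N+\theta)p_{N+1}(k)=(N-\alpha k)p_N(k)+\alpha(k-1+\beta)p_N(k-1)=(N-\alpha J_N(k))p_N(k).
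\end{equation}
Hence, for $\ell<k\leq T_N$,
\[ k-J_{N+1}(k)=(k-J_N(k))\frac{N-\alpha J_N(k-1)}{N-\alpha J_N(k)}, \]
which can be rearranged as
\begin{equation}\label{avg}
J_{N+1}(k)=(1-w_k)J_N(k)+w_kJ_N(k-1),\qquad w_k=\frac{\alpha k-\alpha J_N(k)}{N-\alpha J_N(k)}\in(0,1).
\end{equation}
At the upper end, $(N+\theta)p_{N+1}(T_N+1)=\alpha(T_N+\beta)p_N(T_N)$.
Combined with \eqref{rec}, this gives
\begin{equation}\label{top}
J_{N+1}(T_{N+1})=J_N(T_N)+\delta_N,\qquad\delta_N=T_N+1-\frac N\alpha.
\end{equation}
Summing \eqref{top} from $J_m(T_m)=\ell$ shows that $\max_{N\geq m}J_N(T_N)=j(m,\ell)$.
The upper bound now follows by induction from \eqref{avg} and $J_N(\ell)=\ell$.

For unimodality, let $L$ be the piecewise linear function on $[\ell,T_N+1]$ with $L(k)=J_N(k)$ for $k\leq T_N$ and $L(T_N+1)=J_N(T_N)+\delta_N$.
By \eqref{avg} and \eqref{top}, $J_{N+1}(k)=L(k-w_k)$, where we set $w_\ell=w_{T_N+1}=0$.
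The points $k-w_k$ increase with $k$, so $J_{N+1}$ is nondecreasing if $L$ is, and unimodal if $L$ is.
The sequence $\delta_N$ is decreasing.
As long as $\delta_N\geq0$, induction shows that $L$ and $J_{N+1}$ are nondecreasing.
Once $\delta_N<0$, the last piece of $L$ is decreasing, so unimodality passes from $J_N$ to $L$ and then to $J_{N+1}$.
\end{proof}

In the next two proofs, $\psi=\Gamma'/\Gamma$, and we use $\log z-1/z\leq\psi(z)\leq\log z\leq\psi(z+1)$ for $z>0$.

\begin{lemma}\label{lemG}
Let $j\geq1$ and $d=\max\{j-1,(j-1-\beta)/2\}$.
For integers $k$ and $n$ with $d<k<n$,
\[ \Phi_j(n,k)\geq\left(\frac{k-d}{n^\alpha}\right)^{\beta+j}. \]
\end{lemma}

\begin{proof}
Write $y_+=\max\{y,0\}$.
For $s>0$ and $z>(1-s)_+/2$, we have
\begin{equation}\label{ker}
\frac{\Gamma(z+s)}{\Gamma(z)}\geq\left(z-\frac{(1-s)_+}{2}\right)^s.
\end{equation}
For $s\geq1$, this follows from the convexity of $\log\Gamma$.
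For $s<1$, it is essentially an inequality of Kershaw~\cite{Ke}, and it can be checked as follows.
Let $R(z)$ be the left-hand side divided by the right-hand side, and let $v=2z+s>1$.
Then $\log\{R(z+1)/R(z)\}=2\,\mathrm{artanh}(s/v)-2s\,\mathrm{artanh}(1/v)\leq0$ by convexity, while $R(z)\to1$ as $z\to\infty$.
Hence $R(z)\geq1$.

Take $s=\beta+j$ and $z=k+1-j$, so that $z-(1-s)_+/2=k-d$.
If $\beta\leq0$, the lemma follows from \eqref{ker} and
\[ \log\frac{\Gamma(n+\theta)}{\Gamma(n-\alpha j)}=\int_{-\alpha j}^\theta\psi(n+t)dt\leq\alpha s\log n. \]
For $\beta\geq0$, the number $d=j-1$ does not depend on $\beta$, and, since $k<n$,
\[ \frac{\partial}{\partial\beta}\log\Phi_j(n,k)=\psi(k+1+\beta)-\alpha\psi(n+\alpha\beta)\geq\log\frac{k+\beta}{(n+\alpha\beta)^\alpha}\geq\log\frac{k}{n^\alpha}\geq\log\frac{k-d}{n^\alpha}. \]
Integrating from $\beta=0$ settles the remaining case.
\end{proof}

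The last lemma gives expansions that are uniform down to $k=1$.

\begin{lemma}\label{lemE}
Let $m=\ell=1$, fix $\alpha$, $\theta$ and $M>0$, and let $u$ be as in \eqref{G}.
As $n\to\infty$, uniformly in $1\leq k\leq Mn^\alpha$ and with $x=k/n^\alpha$,
\begin{align}
J_n(k)&=1+h(x)+O\left(\frac1{n^\alpha}\right),\label{EJ}\\
F_n(k)&=C_\theta\Phi_1(n,k)\left\{u(x)-\frac{(xu(x))''}{2n^\alpha}+O\left(\frac1{n^{2\alpha}}+\frac1n\right)\right\}.\label{EF}
\end{align}
\end{lemma}

\begin{proof}
Put $\rho_i=\Phi_i(n,k)/\Phi_1(n,k)$ for $1\leq i\leq k$, and $\rho_i=0$ for $i>k$.
By the reflection formula, \eqref{PL} and \eqref{ML} give
\[ c(n,k,\alpha)=\alpha\sum_{i=1}^ka_i\frac{\Gamma(n-i\alpha)}{(k-i)!}. \]
Thus $p_n(k)=C_\theta\sum_{i=1}^ka_i\{\Phi_i(n,k)-\Phi_i(n,k-1)\}/(\beta+i)$, and this telescopes in $k$ because $\Phi_i(n,i-1)=0$.
Moreover, $J_n(k)=k-c(n,k-1,\alpha)/c(n,k,\alpha)$.
It follows that
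\begin{equation}\label{ser}
F_n(k)=C_\theta\Phi_1(n,k)\sum_{i\geq1}\frac{a_i}{\beta+i}\rho_i,\qquad J_n(k)=\frac{\sum_{i\geq1}ia_i\rho_i}{\sum_{i\geq1}a_i\rho_i}.
\end{equation}

Let $n$ be so large that $Mn^\alpha\leq n/2$.
For $i\leq k$, we have $\rho_i=x^{i-1}A_iB_i$, where
\[ A_i=\prod_{r=1}^{i-1}\left(1-\frac rk\right)\in[0,1],\qquad\log B_i=\int_\alpha^{i\alpha}\{\log n-\psi(n-t)\}dt. \]
The integrand lies between $0$ and $(t+1)/(n-t)\leq2(i+1)/n$.
Hence $0\leq\log B_i\leq2i^2/n\leq i$, and $0\leq B_i-1\leq2i^2\e^i/n$.
With $\sigma_i=i(i-1)/(2k)$, we also have $0\leq A_i-1+\sigma_i\leq\sigma_i^2/2$.
This remains true for $i>k$, where $A_i=0$ and $\sigma_i\geq1$.
In addition, $A_i=1-\sigma_i$ for $i=1,2$.
Therefore, for every $i\geq1$,
\[ \left|\rho_i-x^{i-1}+\frac{i(i-1)x^{i-2}}{2n^\alpha}\right|\leq\frac{2i^2\e^iM^{i-1}}{n}+\frac{i^4M^{i-3}}{n^{2\alpha}}1_{\{i\geq3\}}. \]
Consequently, every entire function $b(x)=\sum_{i\geq1}b_ix^{i-1}$ satisfies
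\[ \sum_{i\geq1}b_i\rho_i=b(x)-\frac{(xb(x))''}{2n^\alpha}+O\left(\frac1{n^{2\alpha}}+\frac1n\right) \]
uniformly in $k$.
Apply this in \eqref{ser} to $u$, $g_\alpha$ and $(xg_\alpha)'$.
As $g_\alpha$ is bounded away from zero on $[0,M]$, we obtain \eqref{EJ} and \eqref{EF}.
\end{proof}

\section{Concluding remark}

By Theorem~\ref{thmB}, the smallest shift for which \eqref{D} holds for all large $n$ is
\[ \frac{(\theta^*(\alpha)-\theta)_+}{2\alpha}. \]
When $\alpha\leq1/2$, this shift works for every $n$.
When $\alpha>1/2$, our proof does not give an explicit $n_0$, and the shift that we have shown to work for every $n$ is $\max\{d_\alpha,(d_\alpha-\beta)/2\}$.
For fixed $\theta$, both shifts are of order $1/(1-\alpha)$ as $\alpha\to1$.
Whether $n_0=1$ is also possible for $\alpha>1/2$ is left open.

\end{document}
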